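\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\Z}{{\bf Z}}
\title{Equilibrium Selection Can Be Discontinuous at Potential Spatial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract}: We ask whether the Gibbs state of a potential spatial game describes, at low noise and for many players, the games close to it. We show that it need not. We give a potential game with seven strategies, played by nearest neighbors on a ring with log-linear updating. In a neighborhood of its payoff matrix, the payoff-dominant equilibrium is low-noise ensemble stable for every potential game. For every game of that neighborhood outside one hyperplane, a different and inferior strict equilibrium is low-noise ensemble stable. More generally, six strategies can be added to any symmetric two-player potential game so that its Gibbs states ignore them and almost every nearby game selects one of them. The result extends to $\Z^d$ when the added strategies interact, and the payoffs are perturbed, along one lattice direction only.

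\vspace{3mm}
\noindent Keywords: spatial games, near-potential games, ensemble stability, Gibbs states, nonequilibrium stationary states.

\section{Introduction}

Statistical mechanics enters the theory of spatial games through potentials. If a game has a potential \cite{mon} and the players revise their strategies by the log-linear rule, then the stationary state is a Gibbs state \cite{blume}. Mi\c{e}kisz \cite{miek} used this to study large populations at a low but fixed noise level. He called a configuration {\em ensemble stable} if almost all players follow it in that regime, and he showed that this notion can differ from stochastic stability \cite{foya}, in which the noise vanishes at a fixed population size. He left open the description of large populations in games without a potential.

With three or more strategies, potential games form a proper linear subspace of all games. Payoffs are never known exactly, so one needs to know whether a conclusion drawn from a Gibbs state holds for the games near that subspace. The most favorable case is that of a potential with a single maximal entry $(A,A)$. There is then one ground state, every excitation has a positive cost, and a Peierls estimate shows that $A$ is selected in all nearby potential games. It is natural to expect $A$ to be selected in all nearby games.

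We will show that this is false, even for nearest neighbors on a ring. We construct an open set of $7\times7$ payoff matrices which meets the potential subspace. All potential games in it select $A$. All games in it outside one hyperplane select another strict equilibrium $B$, which pays less than $A$. Changing a single payoff by any sufficiently small nonzero amount, of either sign, therefore takes the limiting frequency of $A$ from one to zero. The same construction applies with an arbitrary potential game in the place of $A$. It also works on $\Z^d$, provided the added strategies interact, and the payoffs are perturbed, along one lattice direction only.

Earlier results give continuity in more restricted settings. Candogan, Ozdaglar and Parrilo \cite{cop} proved that stochastically stable configurations of a near-potential game almost maximize the potential. Their error is proportional to the number of configurations, so the bound concerns a fixed population. Okada and Tercieux \cite{ot} proved stochastic stability of local potential maximizers under a supermodularity assumption. Crawford and De Roeck \cite{cdr} proved, at a fixed temperature, that the uniqueness regime of ferromagnetic Glauber dynamics is stable under small nonreversible perturbations. Misiak and Mi\c{e}kisz \cite{mm} recently gave numerical evidence that phase coexistence can survive a sparse violation of detailed balance.

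It is also known that stochastic stability can be altered by state-dependent mistake rates \cite{bl}, or by adding suitable dominated strategies \cite{kw}. In our example the updating rule and the potential game are fixed, and the perturbation is generic and arbitrarily small. The closest physical precedent known to us is the three-species model of Evans, Kafri, Koduvely and Mukamel \cite{abc}. There a weak cyclic bias separates conserved particles on a ring. Our dynamics has no conserved quantity.

Section 2 describes the model. Section 3 introduces the potential games and treats their Gibbs states. Section 4 states the main theorem and explains its mechanism, and Section 5 lists open questions. The main theorem is proved in Appendices A, B and C.

\section{Spatial Games and Ensemble Stability}

Players occupy the torus $\Lambda=(\Z/N\Z)^d$, $N\ge3$, and choose strategies from a finite set $S$. A player using $\sigma$ against a neighbor using $\sigma'$ receives $U(\sigma,\sigma')$ if the two are neighbors along the first axis. Along the other axes the payoff is $U^\perp(\sigma,\sigma')$. We write $\nu_i(X)$ for the sum of the $2d$ payoffs of the player $i$ in a configuration $X\in S^\Lambda$. For $d=1$ there is only the matrix $U$, and this is the model on a ring of \cite[Section 5]{miek}.

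Each player is updated at the times of an independent Poisson process of rate one. At an update, the player $i$ adopts $\sigma$ with the probability
\begin{equation}\label{logit}
\frac{e^{\beta\nu_i(\sigma,X_{-i})}}{\sum_{\sigma'\in S}e^{\beta\nu_i(\sigma',X_{-i})}},\qquad \beta=1/T,
\end{equation}
where $T$ is the noise level. The unique stationary state $\mu_N^T$ is the same as for random sequential updating in discrete time. It is invariant under translations and reflections. We denote by $X^\sigma$ the configuration in which everybody plays $\sigma$.

\begin{defi}[\cite{miek}]
$X^\sigma$ is {\bf low-noise ensemble stable} if
\[
\lim_{T\to0}\limsup_{N\to\infty}\mu_N^T(X_i\ne\sigma)=0 .
\]
\end{defi}

The game $U$ is a {\em potential game} if $U(\sigma,\sigma')=V(\sigma,\sigma')+b(\sigma')$ for a symmetric matrix $V$ and a function $b$. The function $b$ cancels in (\ref{logit}). If $U^\perp$ is symmetric, then $\mu_N^T(X)$ is proportional to $e^{\beta P(X)}$. Here $P(X)$ is the sum of $V$ over the edges along the first axis and of $U^\perp$ over the other edges.

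\section{Potential Games with a Cycle of Strategies}

Let $G$ be a potential game with a finite strategy set $\cA$, whose elements we call {\em old}. After adding constants to columns and rescaling the noise, we may assume that $G$ is a symmetric matrix with entries in $[0,1]$.

\vspace{2mm}
\noindent{\bf Example 1}
\vspace{2mm}

\noindent We add a {\em wall} strategy $W$ and five {\em cyclic} strategies $\cC=\{-2,-1,0,1,2\}$, regarded also as residues modulo 5. We write $B$ for the cyclic strategy $0$. Let $E$ be a large number, and put
\[
K=3E-E/1000,\qquad J=50K .
\]
On $S=\cA\cup\{W\}\cup\cC$ define a symmetric matrix $V$ as follows, where $A,A'\in\cA$ and $y,z\in\cC$:
\begin{equation}\label{V}
\begin{aligned}
&V(y,z)=\begin{cases}-2-2|y|-2|z|-|y-z|&\text{if }|y-z|\le1,\\ -E&\text{if }\{y,z\}=\{2,-2\},\\ -K&\text{otherwise,}\end{cases}\\
&V(A,A')=G(A,A'),\qquad V(A,y)=-6J,\qquad V(W,W)=-K,\\
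&V(W,A)=V(W,0)=-J,\qquad V(W,y)=-3J\ \text{ for }y\neq0 .
\end{aligned}
\end{equation}
If $d\ge2$, we fix $U^\perp$ to be $G$ on $\cA\times\cA$ and $-2$ on all other pairs. We will study the games $U$ in the open set
\[
\mathcal O=\Big\{U:\ \max_{\sigma,\sigma'}|U(\sigma,\sigma')-V(\sigma,\sigma')|<1/100\Big\}.
\]

Every pair containing a new strategy pays less than every pair of old strategies. The Gibbs states therefore ignore the new strategies.

\begin{theo}
If $U\in\mathcal O$ is a potential game, then $\lim_{T\to0}\sup_N\mu_N^T(X_i\notin\cA)=0$.
\end{theo}

\noindent{\bf Proof}: Write $U(\sigma,\sigma')=V'(\sigma,\sigma')+b(\sigma')$ with $V'$ symmetric and $b(W)=0$. Since $b(\sigma)=U(W,\sigma)-U(\sigma,W)$, we have $|V'-V|\le0.03$. Suppose that the connected cluster of players with new strategies which contains $i$ has $m$ sites. Give all of them one fixed old strategy. Each edge touching the cluster gains more than 1, and there are at least $m$ such edges. There are at most $(2de)^m$ clusters and $6^m$ configurations on each. Hence $\mu_N^T(X_i\notin\cA)\le\sum_{m\ge1}(12de\cdot e^{-\beta})^m$. \qed

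\section{Ensemble Stability in Nearby Non-potential Games}

The {\em circulation} of $U$ around the cycle is
\begin{equation}
\kappa(U)=\sum_{y\in\cC}\big(U(y+1,y)-U(y,y+1)\big),
\end{equation}
with addition modulo 5. It is a nonzero linear function of $U$, and it vanishes on potential games. The following is our main result.

\begin{theo}
For every $d\ge1$ there is $E_0$ such that, for $E\ge E_0$ and every $G$, the game of Example 1 has the following property. If $U\in\mathcal O$ and $\kappa(U)\neq0$, then $X^B$ is low-noise ensemble stable.
\end{theo}

\noindent{\bf Example 2}
\vspace{2mm}

\noindent Let $d=1$, $\cA=\{A\}$ and $G(A,A)=1$. The matrix $V$ is
\[
\begin{array}{c|ccccccc}
 &A&W&-2&-1&B&1&2\\ \hline
A&1&-J&-6J&-6J&-6J&-6J&-6J\\
W&-J&-K&-3J&-3J&-J&-3J&-3J\\
-2&-6J&-3J&-10&-9&-K&-K&-E\\
-1&-6J&-3J&-9&-6&-5&-K&-K\\
B&-6J&-J&-K&-5&-2&-5&-K\\
1&-6J&-3J&-K&-K&-5&-6&-9\\
2&-6J&-3J&-E&-K&-K&-9&-10
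\end{array}
\]
Both $(A,A)$ and $(B,B)$ are strict Nash equilibria throughout $\mathcal O$. The first has the largest payoff in the matrix and risk dominates the second.

\begin{coro}
In Example 2 with $E$ large, $X^A$ is low-noise ensemble stable for every potential game in $\mathcal O$. The configuration $X^B$ is low-noise ensemble stable on an open subset of $\mathcal O$ of full Lebesgue measure. This subset contains the game obtained by adding $\delta$ to the single entry $V(1,B)$, whenever $0<|\delta|<1/100$.
\end{coro}

The effect needs a large population. For a fixed $N$ and a sufficiently small $\delta$, the configuration $X^A$ is still the only stochastically stable one \cite{cop}.

Let us describe the mechanism informally. In a region of cyclic strategies, neighbors almost always differ by at most one modulo 5. Their strategies can then be read as integer heights. The circulation acts on the heights as a uniform force $\kappa/5$, which we take to point upward. At the border of the region stands a player using $W$, who holds the adjacent height at zero. New layers form inside the region and spread toward the wall. There they pile up into a staircase of heights $0,1,2,3,\dots$.

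The old strategies can push the wall back only if the two players behind it both use $0$. This requires lowering the whole staircase, at a cost proportional to $\kappa$ times its length. However small $\kappa$ is, a long staircase makes this cost larger than the payoff advantage of the old strategies. The wall meets no such obstacle in the other direction, so the cyclic region grows.

The constants fix the time scales, up to factors which do not matter here. A full turn around the cycle in the staircase disappears at the rate $e^{-\beta(K-E)}$. Layers form at the rate $e^{-2\beta E}$ per site. The second rate is the smaller one, and this keeps the bulk of the region flat, with nearly everybody using $B$. It is only slightly smaller, so a long flat stretch can supply the staircase. The wall moves at the still smaller rate $e^{-\beta K}$.

Appendix A proves that the staircase is present most of the time, whatever the initial configuration. Appendix B deduces that cyclic strategies take over the population. Appendix C shows that almost all of their users play $B$.

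\section{Discussion}

We have found the low-noise behavior of large populations on an open set of non-potential games, and it does not converge to that of the potential games on the boundary of the set. Uniqueness of the ground state and the Peierls condition are thus not enough to carry a prediction from a Gibbs state to nearby games. An extension of the low-temperature theory \cite{ps,brsl} to non-potential games needs an additional hypothesis.

Our payoffs are large and have not been optimized. The required noise level and population size depend on $U$, and our bounds are not uniform as $\kappa(U)\to0$. We do not know the smallest number of strategies for which the discontinuity occurs. Nor do we know whether it occurs on $\Z^2$ with the same payoff matrix in both directions. In that case the heights can have vortices, and our argument does not control them.

\appendix
\section{}

In all three appendices $U\in\mathcal O$ is fixed and $\kappa=\kappa(U)>0$. This loses no generality, since the relabeling $y\mapsto-y$ preserves $V$ and reverses the sign of $\kappa$. Note that $\kappa\le0.1$. The letter $C$ denotes constants which depend only on $d$, and $E$ is large compared with all of them. The letter $c$ denotes constants which may depend on the game but not on $\beta$. Estimates hold for $\beta$ large, depending on the game, so a factor $c$ can be absorbed into $e^{C\beta}$. The symbol $o(1)$ refers to $\beta\to\infty$.

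Fix a multiple $R$ of 5 with $R\ge100K/\kappa$, and put
\[
n=\lceil e^{\beta E/100}\rceil,\qquad L=n^5,\qquad p=e^{-\beta(K-E-12)},\qquad\theta=\frac1{pL}.
\]
Then $e^{\beta E}\le\theta\le e^{2\beta E}/n$.

The {\em cyclic chain} is the following process $Y_0,\dots,Y_L$ with values in $\cC$. The site $0$ adopts $0$ at each of its updates. The sites $1,\dots,L$ follow (\ref{logit}) in one dimension, with $U$ restricted to $\cC$. The value $Y_{L+1}\in\cC$ is a {\em control}, that is, an arbitrary process which does not anticipate the updates. All estimates are uniform in the control.

\begin{prop}
For every initial configuration and every $t>0$,
\[
\mathbb E\int_0^t{\bf 1}\{Y_1(t')=0\}\,dt'\le e^{-\beta E/300}\,(t+e^{\beta K}).
\]
\end{prop}

\noindent{\bf Marks.} An edge is {\em regular} if its two values differ by $0$ or $\pm1$ modulo 5. It is {\em heavy} if they are $2$ and $-2$. A player can always make both adjacent edges regular, with at most one of them heavy, and so earn at least $-E-11$. A choice with an irregular edge earns at most $-K$. Such choices therefore have total probability $\epsilon\le p/2$, where $\epsilon$ depends on the neighbors. An {\em ideal} update is an update conditioned to leave both edges regular.

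We mark each update at $1,\dots,L$ independently with probability $p$. Unmarked updates are ideal. A marked update is conditioned to leave an irregular edge with probability $\epsilon/p$, and is ideal otherwise. This realizes the cyclic chain. Marks arrive at the rate $1/\theta$, at uniformly chosen sites, independently of the unmarked updates.

\vspace{2mm}
\noindent{\bf Heights.} Suppose that $Y_0=0$ and that the edges of an interval starting at $0$ are regular. The strategies there lift uniquely to integers $h_x$ with $h_0=0$ and $|h_{x+1}-h_x|\le1$. An ideal update at an interior site changes only the height of that site, because a sum of two increments is determined by its residue modulo 5. The configuration is {\em clean} if $Y_0=0$ and all edges of $[0,L]$ are regular.

Define $\phi$ on $\Z$ by $\phi(0)=0$ and $\phi(y+1)-\phi(y)=U(y+1,y)-U(y,y+1)$. For integers with $|y-z|\le1$, define $w$ by
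\[
U(y,z)+\phi(z)=U(0,0)+\frac{\kappa}{10}(y+z)-w(y,z).
\]
Then $w$ is symmetric, $w(y+5,z+5)=w(y,z)$, $w(0,0)=0$, and $|w+V+2|<0.2$. It follows that $0\le w\le E$, that $w\le9$ except on heavy edges, that $w(y,y)\ge3$ unless 5 divides $y$, and that
\begin{equation}\label{super}
w(y,y)+w(y+1,y+1)\le2w(y,y+1).
\end{equation}
Ideal updates of heights are heat-bath updates for the weight $e^{\beta H}$, where
\begin{equation}
H(h)=\frac\kappa5\sum_xh_x-\sum_xw(h_x,h_{x+1}).
\end{equation}

\noindent{\bf Barriers.} A {\em barrier} is a height process on an interval, with fixed end values and a {\em ceiling} $5a$, where $a$ is an integer. It makes ideal updates conditioned not to exceed the ceiling, at the times of the unmarked updates. It is irreducible and reversible for $\pi\propto e^{\beta H}$. Its highest state $h^*$ is a trapezoid with slopes $1,0,-1$. We call $D(h)=\sum_x(h^*_x-h_x)$ the {\em deficit}.

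By (\ref{super}), the kernel $e^{-\beta w(y,z)}{\bf 1}\{|y-z|\le1\}$ is log-supermodular. The law of an updated height is therefore stochastically increasing in the neighboring heights (cf.\ \cite{holley}), and also in the ceiling. We drive all height processes by the same uniform variables, through quantile functions. A barrier which starts below a height process with an equal, higher or absent ceiling then stays below it. This holds as long as no mark falls in the interval and the upper process is at least as high at the two ends.

We use two elementary bounds. For a barrier on at most $L$ updating sites, comparison with the stationary process gives, for any set $Z$ of states,
\begin{equation}\label{ratio}
\mathbb P_h(\text{in $Z$ at time }t)\le\frac{\pi(Z)}{\pi(h)},\qquad
\mathbb P_h(\text{$Z$ is hit by time }t)\le(1+Lt)\frac{\pi(Z)}{\pi(h)}.
\end{equation}
If $h$ and $h'$ differ by one unit at one site, the jump rate $Q$ satisfies
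\begin{equation}\label{cond}
\pi(h)Q(h,h')\ge e^{-C\beta}\min(\pi(h),\pi(h')).
\end{equation}
Indeed, at most three heights are allowed at a site. If there are three, the middle one belongs to $h$ or $h'$, and its weight is at least $e^{-C\beta}$ times the largest. We write $\cE$ for the Dirichlet form. Paths will consist of unit changes at single sites.

\vspace{2mm}
\noindent{\bf Slides.} Suppose that a state $h$ of a barrier touches the ceiling. Let $(u,v)$ be a {\em gap}, that is, a maximal interval on which $h<h^*$. Assume that $h$ touches the ceiling at or to the left of $u$; the other case is its mirror image. If $h$ meets the descending side of $h^*$, it follows that side to the end. Hence $h^*_u=h^*_{u+1}=5a$, $h_u=5a$ and $h_{u+1}=5a-1$. Let $x\in(u,v)$ be the first site with $h_{x+1}\ge h_x$. A {\em slide} raises the sites $x,x-1,\dots,u+1$ by one, in this order.

If $h_{x+1}=h_x$, the slide carries a flat edge up to the ceiling, where its cost $w$ is zero. If $h_{x+1}>h_x$, it turns a valley into two flat edges and carries one of them up. By (\ref{super}), $\sum w$ does not increase over the whole slide, and it exceeds its initial value by at most 9 on the way. Each slide moves the end of the gap by one site or closes the gap.

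Successive slides therefore fill the gap, and their first $R$ raises take place within distance $2R$ of $u$. After $i$ raises, $H$ has grown by at least $\kappa i/5-9$. If the last slide is complete, it has grown by at least $\kappa i/5$.

\vspace{2mm}
\noindent{\bf Terraces.} A {\em terrace of level $a$} is an interval $[u,v]$, with $v-u\in\{R,R+10\}$, on which $h\ge5a$. Its {\em base} is $[u-R,v+R]\cap[0,\infty)$, and we require the edges of the base to be regular. On the base, $h$ lies above
\[
g_x=5a-\operatorname{dist}(x,[u,v]).
\]
The {\em local barrier} lives on the base, has the ceiling $5a$, and starts from its highest state $g$.

\begin{lemm}
The local barrier equals $g$ at time $t$ with probability $1-o(1)$, uniformly in $t$. With probability at least $1-e^{-4\beta K}$, its deficit stays below $R$ up to the time $e^{5\beta K}$.
\end{lemm}

\noindent{\bf Proof}: Let $h$ be a state with $\max h=5a-j$. Then $D(h)\ge jR$. The profile $h$ makes all the steps of $g$ except possibly the top $2j$, and the flat edges of $g$ cost nothing. Hence
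\[
H(g)-H(h)\ge\kappa D(h)/5-2jE\ge\kappa D(h)/10 .
\]
There are at most $c$ states, and $\kappa R/10\ge10K$. Both claims follow from (\ref{ratio}). \qed

\vspace{2mm}
While its deficit is below $R$, the local barrier touches the ceiling. It also agrees with $g$ at $v+R-1$ and, if $u\ge R$, at $u-R+1$, since otherwise a whole side would be lowered. Any profile above it is then at least $g$ at the ends of the base. If the base is cut at $0$, the same holds there because $h_0=0$ is fixed. So for that long, and until a mark falls in the base, a process with this terrace stays above the local barrier, whatever happens to the right of the base.

Now let $v-u=R+10$ and $u\ge R$. The {\em raised barrier} has the same base and also starts from $g$, but its ceiling is $5a+5$. It stays above the local barrier. Its highest state $g'$ has a terrace of level $a+1$.

\begin{lemm}
With probability at least $\theta e^{-\beta(2E+C)}$, the raised barrier reaches $g'$ by the time $\theta$ and the deficit of the local barrier stays below $R$ up to that time.
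\end{lemm}

\noindent{\bf Proof}: We use a path bound in the manner of \cite{hs}. Suppose that each state $h$ is joined to a set $Z$ by a path on which $H\ge H(h)-\Gamma$. If $f$ vanishes on $Z$, then (\ref{cond}) and the Cauchy--Schwarz inequality give $\pi(h)f(h)^2\le e^{\beta(\Gamma+C)}\cE(f)$. There are at most $c$ states, so the lowest Dirichlet eigenvalue $\lambda$ outside $Z$ is at least $e^{-\beta(\Gamma+C)}$. The probability of avoiding $Z$ up to time $t$ is at most $\pi(h)^{-1/2}e^{-\lambda t}$. After increasing $C$, we see that $Z$ is hit within the time $e^{\beta(\Gamma+C)}$, except with probability $\exp(-e^\beta)$.

Let $Z_0$ be the set of states with $\max h<5a$. We claim that $Z=Z_0\cup\{g,g'\}$ admits $\Gamma=C$. It suffices to join each $h\notin Z$, with such a drop, to a state with larger $H$. If $\max h$ is $5a$ or $5a+5$, a slide for that ceiling does this. Otherwise let $z=\max h$. If there is no flat edge at the height $z$, lower one highest site, which creates two flat edges. Then carry the flat edge at the height $z$, or one of the two new ones, along the profile to the nearest site of height $5a$. By (\ref{super}), $\sum w$ falls by at least $w(z,z)\ge3$, while $\frac\kappa5\sum h_x$ falls by at most $\kappa$. On the way $H$ drops by at most $C$. This proves the claim.

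The smaller set $Z_0\cup\{g'\}$ admits $\Gamma=2E+C$. Indeed, starting from $g$, build a tent of height 5 on ten edges, layer by layer from left to right. This adds at most two heavy edges. Slides then lead to $g'$.

Put $t_*=e^{\beta(2E+C)}$. By Lemma 1, $Z_0$ is avoided up to the time $t_*$ with probability $1-o(1)$. So, with probability $1-o(1)$, the raised barrier reaches $g'$ by $t_*$, and before that it visits $g$ in every complete interval $[j\theta/2,(j+1)\theta/2]$. On this event, for some $j\le2t_*/\theta$, it reaches $g'$ within the time $\theta$ of its first visit to $g$ in the $j$-th interval. The Markov property gives
\[
\tfrac12\le(2t_*/\theta+1)\,\mathbb P_g(g'\text{ is hit by time }\theta).
\]
It remains to subtract the probability $e^{-4\beta K}$ of Lemma 1. \qed

\vspace{2mm}
\noindent{\bf Long barriers.} The function $s(x)=h_x+x$ is nondecreasing, with increments $0$, $1$ or $2$. We think of it as the number of particles on the edges of $[0,x]$. For $0\le k\le n$, a {\em long barrier with $k$ particles} lives on $[0,L]$ and has the end values $0$ and $k-L$. Its highest state is $h^*_x=\min(x,5a,k-x)$.

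\begin{lemm}
Assume either that $a=0$, or that $k=n$, $1\le a\le R/5$ and the initial state has a terrace of level $a$. Observe the long barrier at an independent exponential time of mean $\theta$.

(i) With probability at least $1-1/L$, every gap has fewer than $R$ sites.

(ii) The probability that $h_x\neq h^*_x$ is $o(1)$, uniformly in $x$ and in the initial state.
\end{lemm}

\noindent{\bf Proof}: The observed state touches the ceiling, except with probability $2e^{-4\beta K}$. This is clear for $a=0$, and follows from Lemma 1 otherwise.

We bound the entropy production, as in \cite{gpv}. Let $f_0$ and $f$ be the densities, with respect to $\pi$, of the initial point mass at $h^0$ and of the observed law. They satisfy $\theta\mathcal Lf=f-f_0$, where $\mathcal L$ is the generator. Therefore
\[
4\cE(\sqrt f)\le-\pi(\log f\cdot\mathcal Lf)=\theta^{-1}\pi\big((f_0-f)\log f\big)\le\theta^{-1}\log\frac1{\pi(h^0)}\le\frac{L^2}\theta\le e^{-1.8\beta E}.
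\]
Here we used that there are at most $3^L$ states and that $H$ varies by at most $(n+E)L$.

Suppose that from each $h$ in a set $F$ there starts a path of at most $R$ raises, all in one fixed window of $4R+1$ sites. Suppose also that $H\ge H(h)-9$ on the path, and that its end $\tilde h$ has $H(\tilde h)\ge H(h)+\Delta$. A given state lies on at most $c$ of these paths. Write $\sqrt{f(h)}$ as $\sqrt{f(\tilde h)}$ plus the increments along the path, square, and sum with the weights $\pi(h)$. By (\ref{cond}),
\begin{equation}\label{path}
\sum_{h\in F}\pi(h)f(h)\le ce^{-\beta\Delta}+e^{C\beta}\cE(\sqrt f)\le ce^{-\beta\Delta}+e^{-\beta E}.
\end{equation}

Consider states which touch the ceiling. If some gap contributes at least $R$ to the deficit, use its first $R$ raises, with $\Delta=\kappa R/5-9\ge K$. Summing (\ref{path}) over $L+1$ windows shows that such a gap exists with probability less than $1/(2L)$. This proves (i). If $x$ lies in a gap which contributes less than $R$, fill that gap completely. Then (\ref{path}), with the window centered at $x$ and $\Delta=\kappa/5$, proves (ii). \qed

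\begin{lemm}
Suppose that the cyclic chain is clean, that $s(n^3)\ge k$ for some $k\le n$, and that all updates are unmarked. With probability at least $1-e^{-4\beta K}$, we have $s(L)\ge k$ up to the time $e^{5\beta K}$.
\end{lemm}

\noindent{\bf Proof}: Start the long barrier with $k$ particles and ceiling $0$ from $\min(h_x,0,k-x)$. Its initial deficit is at most $n^4$. While it has $k$ particles in $[0,L-1]$, the chain satisfies $s(L)\ge s(L-1)\ge k$, and the comparison continues to hold.

Every state $\tilde h$ of the barrier makes all the descents of $h^*$, and its other edges cost at most $E$ per particle. Thus
\[
\kappa D(\tilde h)/5\le H(h^*)-H(\tilde h)\le\kappa D(\tilde h)/5+nE .
\]
A state with fewer than $k$ particles in $[0,L-1]$ has deficit at least $L-n$. There are at most $L^n$ states. The ratio in (\ref{ratio}) is therefore at most $L^n\exp\{-\beta[\kappa(n^5-n-n^4)/5-nE]\}$, which is more than enough. \qed

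\vspace{2mm}
On the event of Lemma 4, the chain stays above every long barrier with $k$ particles which is started below it. We next show that marks supply the particles. Call a configuration {\em stocked} if it is clean and $s(2n)\ge n$.

\begin{lemm}
There is $j_0\le n^3e^{C\beta}$ such that the configuration just before the $j$-th mark is stocked with probability $1-o(1)$, uniformly in $j\ge j_0$ and in the initial configuration.
\end{lemm}

\noindent{\bf Proof}: Since $\theta\gg\log L$, with probability $1-o(1)$ the site $0$ and then all other sites are updated before the first mark. This makes the configuration clean.

Consider a mark at a site $x$ which finds a clean configuration, and let $k=\min(n,s(2n))$. It can spoil only the two edges at $x$. Ideal updates create no irregular edges, so the configuration is clean again at the latest at the next update of $x$. Another mark comes first with probability at most $2/\theta\le1/L$. Let $k'=\min(n,s(n^3))$ at the first clean moment after the mark.

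First, $k'\ge k$ except with probability $4n/L$. Indeed, suppose that $x>3n+2$. The first site at which $s\ge k$ is initially at most $2n$. It moves to the right only when it is updated, and then by one. It does so $n$ times before $x$ is updated with probability at most $2^{-n}$.

Second, if $k<n$, then $k'>k$ with probability at least $e^{-C\beta}n^{-2}$. If $s(n^3)>k$ before the mark, it suffices that $x>n^3+1$ and that $x$ is updated before the site $n^3$. Otherwise the profile descends with slope $-1$ on $[2n,n^3]$. Then at least $n^3/10$ sites $x\in(3n+2,n^3-2)$ have
\[
(Y_{x-1},Y_x,Y_{x+1},Y_{x+2})=(-2,2,1,0).
\]
A mark at such a site changes $Y_x$ to $-1$ with probability at least $e^{-C\beta}$, since this choice loses at most $K-E+C$ against the best one. With probability at least $1/5$, the first of the four sites to be updated afterwards is $x+1$, and no other mark intervenes. The configuration is then clean and $s(x)=k+2$.

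From the first clean moment, the time to the next mark is an independent exponential variable of mean $\theta$. Apply Lemma 4 and Lemma 3(i), with $k'$ particles and $a=0$. A barrier with fewer than $k'$ particles in $[0,2n]$ has a gap containing $[n,2n]$. Hence the next mark finds a clean configuration with $s(2n)\ge k'$, except with probability $2/L$.

In one round, therefore, cleanliness is lost or $k$ decreases with probability at most $5n^{-4}$. If $k<n$, it increases with probability at least $e^{-C\beta}n^{-2}$. Take $j_0=\lceil n^3e^{C_1\beta}\rceil$, where $C_1$ exceeds this $C$ by one. The first $j_0$ rounds contain a loss with probability at most $5j_0n^{-4}=o(1)$, and otherwise they bring $k$ to $n$ with probability $1-o(1)$. For $j>j_0$, start the argument after the mark number $j-j_0$. \qed

\vspace{2mm}
\noindent{\bf Proof of Proposition 1}: Let $\cM_0$ be the set of all configurations. For $1\le a\le R/5$, let $\cM_a$ be the set of those in which $Y_0=0$ and $[R,2R]$ is a terrace of level $a$. Its base is $[0,3R]$.

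{\em Step 1.} Let $a<R/5$. We show that, from a stocked configuration in $\cM_a$, the chain enters $\cM_{a+1}$ before the next mark with probability at least
\[
q=n\theta e^{-\beta(2E+C)}.
\]
Condition on the absence of marks during the time $21\theta$. This has probability $e^{-21}$ and does not affect the unmarked updates. By Lemma 4, at a negligible cost $e^{-4\beta K}$, we may compare the chain with long barriers with $n$ particles throughout.

Start such a barrier, with the ceiling $5a$, from $\min(h_x,5a,n-x)$. Run it for an auxiliary exponential time of mean $\theta$. By Lemma 3(ii), with probability at least $1/2$ this time is below $10\theta$ and the barrier then has at least $n/(20R)$ terraces of level $a$ and length $R+10$, with disjoint bases in $[R,n/2]$. The chain has the same terraces.

The events of Lemma 2 for these terraces are independent, since they depend on updates in disjoint bases. As $n\theta e^{-2\beta E}\le1$, at least one occurs with probability at least $n\theta e^{-\beta(2E+C)}$. At the first moment when a raised barrier lying below the chain reaches its highest state, the chain has a terrace of level $a+1$ in $[R,n/2]$.

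At that moment, start a long barrier with the ceiling $5a+5$ from $\min(h_x,5a+5,n-x)$. Apply Lemma 3(ii) again. With probability at least $1/2$, within a further time $10\theta$ this barrier equals $5a+5$ on $[R,2R]$. The chain is then in $\cM_{a+1}$.

{\em Step 2.} Start from any configuration in $\cM_a$, and let $j_1=j_0+\lceil6/q\rceil$. We have $1/(qL)\le e^{\beta(E/1000+C)}/n$, so $j_1\le Ln^{-4/5}$. With probability $1-o(1)$, none of the first $j_1$ marks falls in $[1,3R]$. The times of the marks are independent of the local barrier. By Lemmas 1 and 5, for each $j_0<j\le j_1$, the $j$-th mark finds a stocked configuration in $\cM_a$ with probability at least $3/4$. With conditional probability at least $1/3$, this mark falls to the right of $2n$ and makes an ideal update, after which Step 1 applies.

Let $P$ be the probability of entering $\cM_{a+1}$ before the mark number $j_1+1$. Summing over the round of the first entrance, we get
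\[
P\ge(j_1-j_0)\,\frac q3\,\Big(\frac34-P\Big),
\]
and hence $P\ge1/2$. It follows that, from any configuration, $\cM_{R/5}$ is reached within $R(j_1+1)$ marks with probability at least $2^{-R}$. Its expected hitting time is at most $cj_1\theta\le n^{-1/2}/p$.

{\em Step 3.} Cut time at the marks which fall in $[1,3R]$. The expected number of pieces which start in $[0,t]$ is $1+3Rpt$. Once the chain has entered $\cM_{R/5}$ within a piece, compare it with the local barrier, for which $g_1=1$. We have $Y_1=1$ until the piece ends, unless the deficit reaches $R$. By Lemma 1 this happens with probability at most $2e^{-4\beta K}$, and the rest of the piece then has mean length $1/(3Rp)$. The expected time with $Y_1=0$ in one piece is thus at most $2n^{-1/2}/p$. Finally,
\[
(1+3Rpt)\,2n^{-1/2}/p\le e^{-\beta E/300}(t+e^{\beta K}).\qquad\qed
\]

\section{}

Here we return to the full game and show that cyclic strategies take over.

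\begin{prop}
For $\beta$ large and $N\ge N(\beta)$, we have $\mu_N^T(X_i\notin\cC)\le e^{-\beta K}$.
\end{prop}

Consider a segment of players parallel to the first axis. We treat the strategies of all their neighbors outside the segment as a control. Let $\tau=e^{20\beta K}$.

\begin{lemm}
Suppose that the segment contains $[-20L,20L]$ and that all players in $[-5L,5L]$ initially use cyclic strategies. For every control, with probability at least $1-e^{-14\beta K}$, all players in $[-15L,15L]$ use cyclic strategies at the time $\tau$.
\end{lemm}

\noindent{\bf Proof}: We may assume that the segment is $[-20L,20L]$. The neighbors along the other axes give the same payoff to all new strategies, and between $0$ and $6d$ more to an old one. By (\ref{V}), except with probability $e^{-\beta J}$, an update obeys the following table.
\[
\begin{array}{l|l}
\text{neighbors along the first axis}&\text{outcome}\\ \hline
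\text{both cyclic}&\text{cyclic}\\
W\text{ and a cyclic }y\neq0&0\\
W\text{ and }0&0,\text{ or }W\text{ with probability at most }e^{-\beta(K-C)}\\
\text{cyclic and old}&W\\
W\text{ and }W&W\\
W\text{ and old}&\text{old, or }W\text{ with probability at least }e^{-\beta(K+C)}
\end{array}
\]
We condition every update to obey the table. This changes the probabilities of events up to the time $\tau$ by at most $41L\tau e^{-\beta J}$.

Define the right front by
\[
r=\min\big(19L,\ \min\{x>0:X_x\notin\cC\text{ or }X_{x+1}\in\cA\}\big),
\]
and the left front symmetrically. Initially $r\ge5L$. We stop the process if $r$ falls to $4L$, or falls to $18L$ after reaching $19L$, or if the left front does the same. Until then, the players strictly between the fronts use cyclic strategies, and $X_r\notin\cA$. The table shows that $r$ can decrease in one way only: $X_r=W$, $X_{r-2}=0$, and the player $r-1$ adopts $W$. It then decreases by one.

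Let $r<19L$. Suppose that in a unit of time the players $r+1$ and $r$ are updated once each, in this order. The first update gives a new strategy with probability at least $e^{-\beta(K+C)}$. If $r$ has not yet changed, the second then gives a cyclic strategy with probability at least $1/2$, and $r$ increases. Thus the waiting time $\eta$ for the next change of $r$ is dominated by a geometric variable of mean $e^{\beta(K+C)}$.

Once $X_r=W$, this remains so until $r$ changes. During that period the players $r-1,r-2,\dots,r-1-L$ form a cyclic chain, with $Y_1=X_{r-2}$. We continue this chain afterwards with a constant control. Choose $t=e^{\beta(K+C)}$ with $C$ so large that $\mathbb E(\eta-t)_+\le1$. By Proposition 1, the next change of $r$ is a decrease with conditional probability at most
\[
e^{-\beta(K-C)}\big[e^{-\beta E/300}(t+e^{\beta K})+1\big]\le\tfrac14 .
\]

Below $19L$, and up to the stopping time, the successive values of $r$ therefore dominate a random walk with steps $+1$ and $-1$ of probabilities $3/4$ and $1/4$. Such a walk ever falls by $L-1$ with probability at most $3^{1-L}$. The expected number of departures of $r$ from $19L$ before $\tau$ is at most $\tau$. So the process is stopped before $\tau$ with probability at most $2(1+\tau)3^{1-L}$. The expected time until a given front reaches its extreme position, or the process is stopped, is at most $40Le^{\beta(K+C)}$. By Markov's inequality, the total probability of failure is at most
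\[
41L\tau e^{-\beta J}+2(1+\tau)3^{1-L}+80Le^{\beta(K+C)}/\tau\le e^{-14\beta K}.\qquad\qed
\]

\noindent{\bf Proof of Proposition 2}: In one row of the torus, let the $i$-th block be $[10Li-5L,10Li+5L]$, and let $I_i=[10Li-30L,10Li+30L]$. A block is {\em good} if all its players use cyclic strategies, and {\em bad} otherwise. Consider the segment $I_i$ under any control. By Lemma 6, the $i$-th block is bad at the time $\tau$ with probability at most $e^{-14\beta K}$ if one of the blocks $i\pm1$ is good at the time $0$. Since all probabilities (\ref{logit}) are positive, it is in any case bad with probability at most $\rho^7$, for some $\rho=\rho(\beta)\in[1/2,1)$.

These bounds multiply over disjoint segments. To see this, let $\mathcal L_\omega$ be the generator on $I_i$ for the value $\omega$ of the control. Solve the finite system $\partial_tu_i=\max_\omega\mathcal L_\omega u_i$, where $u_i(0,\cdot)$ is the indicator that the $i$-th block is bad. Then $u_i(\tau,X)$ is the probability of this event at the time $\tau$ under a maximizing feedback control, so it obeys the two bounds. For the process on the torus, $u_i(\tau-t,X(t))$ is a nonnegative supermartingale. For disjoint segments these supermartingales have no common jumps, so their product is a supermartingale too.

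Segments whose indices agree modulo 7 are disjoint. Put $\delta=2e^{-2\beta K}$. For a set $\xi$ of indices, H\"older's inequality over the seven classes gives
\begin{align*}
&\mathbb P_X(\text{all blocks in $\xi$ are bad at time }\tau)\\
&\qquad\le\rho^{|\xi|}\prod_{i\in\xi}\big(\delta+(1-\delta){\bf 1}\{\text{both blocks $i\pm1$ are bad in }X\}\big).
\end{align*}
Let $\xi_0=\{0\}$. Obtain $\xi_{m+1}$ from $\xi_m$ by deleting each index independently with probability $\delta$ and replacing every remaining $i$ by $i-1$ and $i+1$. Expand the product and iterate $m$ times in the stationary state. For $N>20Lm+100L$ we get
\[
\mu_N^T(\text{the block $0$ is bad})\le\mathbb E\,\rho^{|\xi_0|+\dots+|\xi_{m-1}|}\le\mathbb P(\xi\text{ dies out})+\rho^m .
\]
The process $\xi$ is independent oriented site percolation. The standard contour estimate \cite{durrett} bounds its extinction probability by $\sum_{l\ge4}3^l\delta^{l/4}\le C\delta$ for small $\delta$. It remains to take $m$ large. \qed

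\section{}

Here we complete the proof of Theorem 2. Let $N\ge N(\beta)$ and $\mu=\mu_N^T$, and consider one row. All estimates below are uniform in such $N$. The terms regular, irregular and heavy refer to edges with two cyclic ends. A regular edge which is not heavy is {\em light}; its values differ by at most one as integers. Heavy and irregular edges are {\em costly}.

When the surrounding players use cyclic strategies, an irregular edge is created at a rate $o(1)$ and removed at a rate at least one. By stationarity and Proposition 2, a given edge is irregular with probability $o(1)$.

We next bound the rate at which the number of costly edges grows. Consider an update of a cyclic player with cyclic neighbors $y$ and $z$. If $|y-z|\le2$ as integers, the player can make both edges light. Any choice with a costly edge then has two heavy edges or an irregular one, and loses at least $2E-C$. If $|y-z|>2$, one edge is costly already. A choice with two costly edges then has an irregular one, and loses at least $K-C\ge2E-C$. Together with Proposition 2, this shows that the expected total increase of the number of costly edges, per site and unit time, is at most $e^{-\beta(2E-C)}$. By stationarity, the same bound holds for the total decrease.

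Suppose now that $(X_0,X_1)=(2,-2)$ and that the edges of $[-2,2]$ are regular. In each case, at most three updates at the sites $-1,0,1$ lead to a decrease.
\begin{itemize}
\item If $X_{-1}=-2$ or $X_2=2$, one best response removes two heavy edges.
\item If $X_{-1}=1$ and $X_2\in\{-2,-1\}$, let the player $0$ adopt $0$, which loses at most $K-E+C$. Then let the player $1$ adopt $-1$, which removes the irregular edge.
\item If $X_{-1}=2$, let the player $-1$ adopt $1$ when $X_{-2}\in\{1,2\}$, and $-2$ when $X_{-2}=-2$. This loses at most $C$ and leads to one of the previous cases.
\end{itemize}
A decrease at one of these three sites thus occurs in a unit of time with probability at least $e^{-\beta(K-E+C)}$. The case $(X_0,X_1)=(-2,2)$ is the mirror image. Hence
\begin{equation}
\mu(\text{a given edge is heavy})\le o(1)+e^{\beta(K-3E+C)}=o(1),
\end{equation}
because $3E-K=E/1000$ exceeds $C$.

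With probability $1-o(1)$, then, both edges at the site $0$ are light. In this case (\ref{V}) shows that the unique best response to the neighbors $y,z$ is the integer closest to zero among those within distance one of both. Its absolute value is at most $\max(|y|,|z|,1)-1$. In the stationary state, $X_0$ has the same law as the outcome of an update at $0$. It follows that $\mu(X_0\in\{-1,0,1\})=1-o(1)$. By translation invariance the same holds for both neighbors. Repeating the argument gives $\mu(X_0=B)=1-o(1)$, which proves Theorem 2. \qed

\end{document}
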